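# On the effect of local fields on the convergence of Loopy Belief Propagation on binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mooij and Kappen conjectured that vanishing local fields are the worst case for the convergence of parallel Loopy Belief Propagation (LBP). We disprove this for individual networks, and find the temperatures at which it starts to fail. Consider networks with couplings $\pm1$ and degrees at most $\Delta\ge3$, at inverse temperature $\beta$. If $(\Delta-1)\tanh\beta>1$, then for every sufficiently weak nonzero uniform field there is such a network on which undamped LBP converges from all initial messages without the field, and from almost none with it. If $(\Delta-1)\tanh^2\beta>1$, the field can leave a unique fixed point that no damping stabilizes. Both thresholds are sharp. When the coupling strengths are unrestricted, we show that four types of LBP behaviour can be prescribed on arbitrary disjoint compact sets of temperatures and uniform field strengths, and realized by a single network with degrees at most three.

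## 1. Introduction

Loopy Belief Propagation is a standard method for computing the Bethe approximation of a graphical model [1]. In applications the couplings usually encode a fixed prior, while the local fields encode evidence that changes from one run to the next. One would therefore like to know whether LBP converges on a given network whatever the fields are.

Mooij and Kappen [2, 3] gave a sufficient condition, which involves only the absolute values of the couplings. In [2] they showed that it is sharp for ferromagnets, and studied ferromagnetic, antiferromagnetic and spin-glass instabilities in zero field. They closed with the conjecture that zero field is the worst case. This would improve their condition considerably, because on frustrated networks zero-field LBP can converge well beyond the range that the condition covers.

Later work has supported the conjecture. The field-dependent bounds of [3] are never worse than the zero-field bound. Knoll and Pernkopf [4] found that fields help on models with uniform couplings, and Knoll [5, section 5.7.1] describes the conjecture as a general assumption. There is also a reason for doubt: a field can relieve frustration, as it does in the triangular antiferromagnet [6]. Our examples use this classical mechanism.

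We prove two results. Theorem 2 concerns bounded degrees and couplings $\pm1$. Below the temperature at which the condition of [2] ceases to cover this class, an arbitrarily weak uniform field can destroy global convergence. Below a second temperature, it can also make the unique fixed point unstable under all damping. Both temperatures are sharp. They equal the two transition temperatures that [2] estimates for random $\Delta$-regular graphs in zero field.

Theorem 3 allows arbitrary coupling strengths. It says that on compact sets beyond the range of the sufficient condition, the phase diagram of LBP can be prescribed freely. In particular, convergence can be lost and regained any number of times as the field grows, or as the temperature falls in zero field.

The closest earlier results known to us are the following. Watanabe [7] classified the signed graphs that have a unique fixed point for all strengths and fields. Unique but unstable fixed points were found in [8]. Watanabe [9] recently built cubic networks whose fixed points form surfaces of any genus as two fields vary. Those surfaces consist of saddle points of the Bethe free energy, whereas we prescribe the dynamics, including convergence from all initial messages.

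Section 2 fixes the notation and section 3 collects tools for the stability analysis. Weak fields are treated in section 4 and general phase diagrams in section 5. Two proofs are deferred to the appendices.

## 2. Binary networks and the LBP algorithm

### 2.1. The update equations

A *network* is a finite simple graph with nonzero couplings $J_{ij}$ on its edges. Together with fields $\theta_i$ and $\beta>0$, it defines the distribution
$$P(s)\propto\exp\Big(\beta\sum_{(ij)}J_{ij}s_is_j+\beta\sum_i\theta_is_i\Big),\qquad s_i=\pm1.$$
The field is *uniform* if $\theta_i=\theta$ for all $i$. Put $t_{ij}=\tanh\beta J_{ij}$ and $f_t(x)=\tanh^{-1}(t\tanh x)$, and let $N_i$ be the set of neighbours of $i$. Parallel LBP iterates the map
$$F(\nu)_{ij}=f_{t_{ij}}\Big(\beta\theta_i+\sum_{k\in N_i\setminus j}\nu_{ki}\Big).\tag{1}$$
Damped LBP iterates $F_\epsilon=(1-\epsilon)F+\epsilon I$, with a constant $0\le\epsilon<1$. The function $f_t$ is odd and $|t|$-Lipschitz, and
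$$f_t\circ f_{t'}=f_{tt'},\qquad |f_t|\le\tanh^{-1}|t|,\qquad f_t'(x)=\frac{t\operatorname{sech}^2x}{1-t^2\tanh^2x}.\tag{2}$$

### 2.2. Four phases

We distinguish four types of behaviour, labelled after the regimes discussed in [2]. Eigenvalues are those of the Jacobian $F'$ at a fixed point, and $\rho$ denotes the spectral radius.

- **PA:** There is a fixed point with $\rho(F')<1$, and undamped LBP converges to it from all initial messages.
- **FE:** There are at least two fixed points with $\rho(F')<1$.
- **AF:** The fixed point is unique. All eigenvalues have $\Re\lambda<1$, but some eigenvalue has $|\lambda|>1$.
- **SG:** The fixed point is unique and $1$ is not an eigenvalue. Some eigenvalue has $\Re\lambda>1$.

Damping replaces $\lambda$ by $(1-\epsilon)\lambda+\epsilon$. Sufficient damping therefore stabilizes the fixed point in phase AF, while no damping does so in phase SG.

### 2.3. The sufficient condition

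Let $B_{ij,kl}=|t_{ij}|\,\delta_{il}\mathbf 1_{N_i\setminus j}(k)$.

**Theorem 1** (Mooij and Kappen). *If $\rho(B)<1$, then LBP is in phase PA for all fields.*

*Proof.* See [2, 3] for convergence. Stability follows from the entrywise bound $|F'|\le B$. □

If all couplings have the same sign, then $F'(0)=\pm B$ in zero field. Phase PA in zero field then implies phase PA in every field. It is this implication that fails for general networks.

## 3. Stability analysis

### 3.1. Pendant trees and unstable fixed points

Suppose that a tree is joined to the rest of a network by one edge. The messages directed towards the rest become constant after finitely many steps, and the messages directed into the tree never influence the rest. Both sets contribute only zero eigenvalues. Thus a pendant tree can be replaced by a shift of one field without changing the phase.

The following standard argument turns instability into non-convergence.

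**Lemma 1.** *On a connected network, suppose that $F_\epsilon'$ has an eigenvalue of modulus greater than $1$ at a fixed point. Then the initial messages from which $F_\epsilon$ converges to that point form a Lebesgue null set.*

*Proof.* Let $E^u$ be the expanding subspace. In an adapted norm and a small closed ball around the fixed point, a cone around $E^u$ is invariant and expanded by the dynamics of differences. So the set of points whose orbits stay in the ball meets each translate of $E^u$ at most once, and is null. It remains to show that preimages of null sets are null.

For $\epsilon>0$, the function $\det F_\epsilon'$ is analytic. It is nonzero almost everywhere, because $F'\to0$ when all messages tend to $+\infty$.

For $\epsilon=0$, fix the initial messages on the pendant trees and argue on the remaining graph, whose degrees are at least $2$. There the fields are eventually constant, and each step is an invertible affine map followed by a coordinatewise diffeomorphism onto its image. Fubini's theorem finishes the proof. □

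### 3.2. Perturbation of the parameters

As an intermediate device we allow *rigid* edges, which have $t_{ij}=\pm1$ and $f_{\pm1}(x)=\pm x$. The rigid edges must form a forest.

**Lemma 2.** *On a fixed graph, each phase is a relatively open subset of the parameters $(t_{ij},\beta\theta_i)$, including those with rigid edges.*

*Proof.* Both $F$ and $F'$ are jointly continuous in the parameters and the messages. Messages on non-rigid edges are bounded after one step. Since $|f_t(x)|\le|x|$ and the rigid edges form a forest, some iterate of $F$ maps the whole message space into a compact set $Q$. The same iterate and the same $Q$ can be used for all nearby parameters.

Perturbed fixed points therefore accumulate only at unperturbed ones. The implicit function theorem and the continuity of eigenvalues settle FE, AF and SG.

For PA, take a ball around the fixed point on which $\|F'\|<1$ in an adapted norm. By compactness, some iterate maps $Q$ into the interior of this ball. This property, and the contraction of the ball into itself, survive small perturbations. □

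### 3.3. Delayed negative feedback

We look for eigenvalues in the form $\lambda=1/z$, by solving $\delta\nu=zF'\delta\nu$. Each edge traversed then contributes a factor $z$.

**Lemma 3.** *Let $\Lambda_n$ be holomorphic in the unit disc, and let $\gamma_n$ stay in a compact subset of $(1,\infty)$. Suppose that, along a sequence $n\to\infty$,*
$$\Lambda_n(e^{-\zeta/n})+\gamma_ne^{-\zeta}\to0$$
*uniformly on compact subsets of $\Re\zeta>0$. Then for large $n$ the equation $\Lambda_n(z)=1$ has a solution with $\Re(1/z)>1$. This is uniform in any further parameters in which the hypotheses are uniform.*

*Proof.* Write $\zeta=\log\gamma_n+i\pi+\xi$, so that $-\gamma_ne^{-\zeta}=e^{-\xi}$. Apply Rouché's theorem to $e^{-\xi}-1$ on a small fixed circle around $\xi=0$. This gives a solution with $\zeta$ bounded and $\Re\zeta$ bounded below by a positive constant. Then $\Re e^{\zeta/n}=1+\Re\zeta/n+O(n^{-2})>1$. □

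### 3.4. A range in which damping suffices

The next lemma adapts the bound of Kotani and Sunada [10] on non-real eigenvalues to weighted edges, and also treats the positive real axis.

**Lemma 4.** *Suppose that all degrees are at most $\Delta\ge3$, and that $|t_{ij}|\le t$ with $(\Delta-1)t^2\le1$. At a fixed point that is a local minimum of the Bethe free energy, every eigenvalue with $|\lambda|>1$ is real and negative.*

*Proof.* See Appendix A. □

For finite couplings and fields, the Bethe free energy attains its minimum at an LBP fixed point [1]. So the minimality hypothesis holds whenever the fixed point is unique.

## 4. Transitions induced by a weak uniform field

**Theorem 2.** *Let $\Delta\ge3$, $\beta>0$ and $t=\tanh\beta$.*

*(a) Suppose that $(\Delta-1)t>1$. There is $\theta_0>0$ such that, for every $\theta_1\in(0,\theta_0)$, some connected network with couplings $\pm1$ and degrees at most $\Delta$ has the following properties.*

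- *In zero field it is in phase PA at every inverse temperature in $(0,\beta]$.*
- *At inverse temperature $\beta$, in every uniform field with $\theta_1\le|\theta|\le\theta_0$, it is in phase AF if $(\Delta-1)t^2\le1$, and in phase SG if $(\Delta-1)t^2>1$.*

*(b) Consider any network with $|J_{ij}|\le1$ and degrees at most $\Delta$, in any fields. It is in phase PA if $(\Delta-1)t<1$, and it is not in phase SG if $(\Delta-1)t^2\le1$.*

By Lemma 1, in the fields of part (a) undamped LBP fails to converge from almost all initial messages. In the SG case this holds for each damping strength. By Lemma 2, the network has to depend on $\theta_1$.

Part (b) follows from Theorem 1 and Lemma 4. For part (a) we attach a small circuit to a subcritical ferromagnet with a very large response. The circuit has two cycles whose contributions cancel to leading order, until a field disturbs one of them.

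### 4.1. Hosts and balances

A *host* is a connected graph $H$ with couplings $+1$, degrees at most $\Delta$ and $\rho(B)<1$, together with a set of vertices of degree less than $\Delta$, called *ports*. For a port $u$ and $|z|\le1$, let
$$\Gamma(z)=\sum_\omega(tz)^{|\omega|},\qquad\Gamma=\Gamma(1).$$
The sum runs over the non-backtracking walks of positive length in $H$ that start at any port and end at $u$. For our hosts it does not depend on $u$.

If $(\Delta-1)t^2>1$, we use the complete $(\Delta-1)$-ary tree of depth $d$, with its leaves as ports. Here
$$\Gamma(z)=\sum_{k=1}^d(\Delta-2)(\Delta-1)^{k-1}(tz)^{2k},\tag{3}$$
so $\Gamma\to\infty$ as $d\to\infty$. If $(\Delta-1)t^2\le1$, we use the following hosts.

**Lemma 5.** *If $(\Delta-1)t>1$, there are bipartite hosts with a single port and arbitrarily large $\Gamma$.*

*Proof.* See Appendix B. □

Let $M=2m+1\ge3$ and $w=t^M$. To each port $u$ we attach a *balance*. It consists of a new vertex $v$, adjacent to $u$ and to two new vertices $c_+$ and $c_-$, and of a cycle of length $M$ through each of $c_\pm$. One edge of the cycle through $c_-$ has coupling $-1$. All other couplings are $+1$.

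The *input* of the balance is $x=\nu_{uv}$ and its *output* is $y=\nu_{vu}$. Its *cycle messages* are the four messages that enter $c_\pm$ along the cycles. Its *sensors* are the two vertices at distance $m$ from $c_+$ on the cycle through $c_+$.

### 4.2. Vanishing fields

**Lemma 6.** *If $w\le1/6$ and $24w^2\Gamma<1$, the host with its balances is in phase PA in zero field, at every inverse temperature in $(0,\beta]$.*

*Proof.* For a sequence indexed by the iteration time $\tau$, write $\|a\|=\limsup_\tau|a(\tau)|$. This is finite for every message. By (2), a cycle message $q$ entering $c_\pm$ satisfies
$$q(\tau)=\pm f_w\big(\nu_{vc_\pm}(\tau-M)+q(\tau-M)\big),\qquad \nu_{vc_\pm}(\tau)=f_t\big(x(\tau-1)+\nu_{c_\mp v}(\tau-1)\big).$$
Let $Y$ be the largest of the four values $\|q\|$. Since $\|\nu_{c_\mp v}\|\le2Y$,
$$\big\|q(\tau)\mp f_{wt}(x(\tau-M-1))\big\|\le3wY.\tag{4}$$
Hence $Y\le w\|x\|+3wY$, which gives $Y\le2w\|x\|$.

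Let $S_\pm$ be the sum of the two cycle messages entering $c_\pm$. The terms involving $x$ in (4) cancel in $S_++S_-$. Also $y(\tau+2)=f_t\big(f_t(S_+(\tau))+f_t(S_-(\tau))\big)$. Since $f_t$ is odd and $1$-Lipschitz,
$$\|y\|\le\|S_++S_-\|\le12wY\le24w^2\|x\|.$$

Inside the host we iterate $\|\nu_{ij}\|\le t\sum_{k\in N_i\setminus j}\|\nu_{ki}\|$. The host has $\rho(B)<1$, so this gives $\max_u\|x_u\|\le\Gamma\max_u\|y_u\|$. Thus all inputs and outputs tend to zero, and so do all other messages.

Now suppose that $\delta\nu=zF'(0)\delta\nu$ with $|z|\le1$. The same inequalities hold for the moduli of the entries of $\delta\nu$, because each $f$ is replaced by its linear part and each delay by a power of $z$. Hence $\delta\nu=0$, and $\rho(F'(0))<1$.

Finally, lowering $\beta$ decreases $w$, $\Gamma$ and $B$, so the hypotheses continue to hold. □

### 4.3. Tilted balances

Let $b$ be the positive solution of $b=f_t((\Delta-1)b)$. It exists and is unique, since $(\Delta-1)t>1$ and $f_t$ is bounded and strictly concave on $[0,\infty)$. We *tilt* a balance by setting $\beta\theta_i=b$ at one sensor and $\beta\theta_i=-b$ at the other. All other fields are zero for now. Put
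$$\kappa=t^{-1}f_t'(b)\operatorname{sech}^2\big(b-f_t(b)\big)\in(0,1).$$

**Lemma 7.** *For large $M$ and any constant input $x\in[-\beta,\beta]$, a tilted balance has a unique fixed point. Its output $\psi(x)$ is odd, with $\psi'<0$ and $\psi'=O(w)$. At $x=0$ and for $|z|\le1$, its linearized equations have a unique solution for each $\delta x$, and*
$$\delta y=R(z)\,\delta x,\qquad R(z)=-2t^3w\big[(1-\kappa)z^{M+3}+o(1)\big].\tag{5}$$
*Here $R$ is holomorphic and real for real $z$, and the error is uniform as $M\to\infty$.*

*Proof.* In one direction, the tilted cycle transmits messages through the map
$$\phi(h)=f_{t^m}\big(-b+f_t(b+f_{t^m}(h))\big).$$
In the other direction the map is $-\phi(-h)$. By (2), uniformly in $h$,
$$\phi(h)=o(1),\qquad\phi'(h)=w(\kappa+o(1))\operatorname{sech}^2h.$$
The map $-f_w$ of the other cycle obeys the same estimates, with $-1$ in place of $\kappa$.

Given $x$, the four cycle messages determine all other messages in the balance. They solve a fixed-point equation with Lipschitz constant $O(w)$. The solution is therefore unique, smooth in $x$, and $o(1)$. Reversing all signs and reflecting the tilted cycle is a symmetry, so $\psi$ is odd.

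The linearized equation for a cycle message is
$$\delta q=w\big[a\,z^{M+1}f_t'(x)\operatorname{sech}^2f_t(x)+o(1)\big]\delta x+\sum_{q'}O(w)\,\delta q',$$
where $a=\kappa$ for two of the messages and $a=-1$ for the other two. Moreover $\delta y=z^2\sum_q(t^2+o(1))\,\delta q$. Solving by a Neumann series gives
$$\delta y=-2t^2w\big[(1-\kappa)z^{M+3}f_t'(x)\operatorname{sech}^2f_t(x)+o(1)\big]\delta x.$$
Setting $z=1$ gives the statements about $\psi'$, and setting $x=0$ gives (5). □

### 4.4. The fixed point and its spectrum

Take hosts with $\Gamma\to\infty$, as chosen in section 4.1. For each, choose the odd integer $M$ such that
$$\gamma:=2t^4(1-\kappa)w\Gamma\in[2,\,2/t^2).$$
Then $M\to\infty$ and $w^2\Gamma\to0$, so Lemmas 6 and 7 eventually apply. Now tilt all balances. Since $\psi(0)=0$, there is a fixed point at which all inputs, outputs and host messages vanish.

*This fixed point is unique, and $1$ is not an eigenvalue.* Every fixed point has $|x|\le\beta$ at each port, so Lemma 7 describes its balances.

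Suppose first that the host has a single port. For given $y$, Theorem 1 shows that the host messages are obtained by iteration from zero, so they have the sign of $y$. Hence $xy\ge0$. But $x\psi(x)<0$ unless $x=0$. The linearized equations at $z=1$ read $\delta x=t\Gamma\delta y$ and $\delta y=\psi'(0)\delta x$, and have only the zero solution.

Suppose next that the host is a tree. Let $h_u$ be the message entering the port $u$ from the tree. Let $Z(y)$ be the partition function of the tree with $\beta\theta_u=y_u$ at the ports. LBP is exact on trees, so
$$m_u:=\tanh(h_u+y_u)=\partial\log Z/\partial y_u.$$
The function $\log Z$ is convex and even, which gives $\sum_uy_um_u\ge0$. On the other hand, if $h_u\ne0$ then $y_u=\psi(f_t(h_u))$ has the opposite sign and a smaller modulus, so $y_um_u<0$. Hence all $h_u$ and $y_u$ vanish. The same argument applies to a real solution of the linearized equations at $z=1$, because the Hessian of $\log Z$ is positive semidefinite.

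*This fixed point is unstable.* A perturbation $\delta y$ that is equal at all ports produces $\delta x=tz\Gamma(z)\delta y$. So $1/z$ is an eigenvalue whenever $\Lambda(z)=1$, where
$$\Lambda(z)=tz\Gamma(z)R(z)=-\gamma\,\frac{\Gamma(z)}{\Gamma}\big[z^{M+4}+o(1)\big].$$

If $(\Delta-1)t^2\le1$, the host is bipartite with one port, so $\Gamma(-1)=\Gamma$. As $M$ is odd, $\Lambda(-1)=\gamma+o(1)>1$, while $\Lambda(0)=0$. Hence there is an eigenvalue below $-1$. By Lemma 4, and because $1$ is not an eigenvalue, all eigenvalues have $\Re\lambda<1$. The phase is AF.

If $(\Delta-1)t^2>1$, put $n=2d+M+4$ and $z=e^{-\zeta/n}$ with $\Re\zeta>0$. The coefficients in (3) grow geometrically with $k$, and $|z^{2k}-z^{2d}|\le2(d-k)|\zeta|/n$. Thus $\Gamma(z)/\Gamma=z^{2d}+O(|\zeta|/n)$, and $\Lambda(z)=-\gamma e^{-\zeta}+o(1)$ for bounded $\zeta$. By Lemma 3, the phase is SG.

### 4.5. Producing the tilt with a uniform field

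Fix one sufficiently large network of this kind. By Lemma 2, there is $\eta>0$ such that its phase is unchanged when each $\beta\theta_i$ is within $\eta$ of its tilted value.

Join each sensor to the root of its own complete $(\Delta-1)$-ary tree with $D$ levels and couplings $+1$. The joining edge has coupling $+1$ at one sensor of each balance and $-1$ at the other. All degrees remain at most $\Delta$. In zero field these pendant trees eventually send zero messages, so the phase is still PA.

In a uniform field $\theta>0$ they send $\pm b_D(\theta)$, where
$$b_0=0,\qquad b_{k+1}=f_t\big(\beta\theta+(\Delta-1)b_k\big).$$
This sequence increases with $k$ and with $\theta$. By concavity, it converges to the unique positive fixed point $b_\infty(\theta)$, which exceeds $b$ and tends to $b$ as $\theta\downarrow0$.

Choose $\theta_0$ with $\beta\theta_0+b_\infty(\theta_0)-b<\eta$. Given $\theta_1$, choose $D$ with $b_D(\theta_1)\ge b$. For $\theta_1\le\theta\le\theta_0$ we then have $b\le b_D(\theta)\le b_\infty(\theta_0)$, so all effective fields are within $\eta$ of their tilted values. Negative $\theta$ is handled by reversing all spins. This proves Theorem 2. □

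## 5. Arbitrary phase diagrams

We now allow couplings of any strength, and vary both the temperature and the field.

**Theorem 3.** *Let $\beta_c>0$ and $\eta>0$. Let $K_{\rm PA},K_{\rm FE},K_{\rm AF},K_{\rm SG}$ be pairwise disjoint compact subsets of $(\beta_c,\infty)\times[0,\infty)$, with nonempty union $K$. There is a connected network with finite couplings, degrees at most $3$ and pairwise disjoint cycles, such that:*

*(a) for each phase $X$ and each $(\beta,\theta)\in K_X$, LBP at inverse temperature $\beta$ in the uniform field $\theta$ is in phase $X$;*

*(b) $\rho(B)<1$ for all $\beta\le\beta_c$, and $\rho(B)<1+\eta$ throughout $K$.*

For example, one may take $K_{\rm PA}=[\beta_1,\beta_2]\times\{0\}$ and $K_{\rm SG}=[\beta_1,\beta_2]\times[\theta_1,\theta_2]$, for any $0<\beta_1<\beta_2$ and $0<\theta_1<\theta_2$. One may also place the four phases along the zero-field axis, in any finite sequence.

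We first use rigid edges and fields in $\{0,\pm\theta\}$. Both devices are removed in section 5.5.

### 5.1. Two polynomials

Put $\sigma=\operatorname{sech}^2\beta\theta$. For a real polynomial $P=\sum c_{jk}\beta^j\sigma^k$, let $\|P\|_r=\sum|c_{jk}|r^j$. This norm is submultiplicative.

**Lemma 8.** *For every continuous real function $g$ on $K$ there is a nonzero polynomial $P$ with $|P-g|<1/10$ on $K$, with $\|P\|_{\beta_c}<1/2$, and with $j\ge k+2$ in every monomial.*

*Proof.* The functions $\beta$ and $\sigma$ separate the points of $K$. By the Stone–Weierstrass theorem, some nonzero polynomial $Q(\beta,\sigma)$ is within $1/20$ of $g$. Put $a=\deg_\sigma Q+2$. Choose $\beta_c<\beta'<\beta_1<\beta_2$ such that $\beta\in[\beta_1,\beta_2]$ on $K$.

The union of the disc $|\zeta|\le\beta'$ and the segment $[\beta_1,\beta_2]$ has connected complement. Runge's theorem gives polynomials $R_n$ that tend uniformly to $0$ on the disc and to $\zeta^{-a}$ on the segment. We may take their coefficients to be real. Cauchy's estimates give $\|R_n\|_{\beta_c}\to0$. Take $P=\beta^aR_n(\beta)Q$ with $n$ large. □

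We apply the lemma twice, to obtain polynomials $P_0$ and $P_1$ within $1/10$ of the following values.

| | $K_{\rm PA}$ | $K_{\rm FE}$ | $K_{\rm AF}$ | $K_{\rm SG}$ |
|---|---|---|---|---|
| $P_0$ | $0$ | $2$ | $1$ | $-2$ |
| $P_1$ | $0$ | $0$ | $-1$ | $0$ |

Fix an even integer $\ell$, larger than every exponent $j$, such that $(1+\eta)^\ell>\|P_0\|_\beta+\|P_1\|_\beta$ on $K$.

### 5.2. The network

Let $d$ be large. For each monomial $c\beta^j\sigma^k$ of $P_e$, where $e\in\{0,1\}$, make two cycles of length $\ell+e$, each with a distinguished *base* vertex.

- The first $j$ edges from the base are *weak*. They have $|J|=(2^{-d}|c|/4)^{1/j}$, and the product of their signs is the sign of $c$.
- The remaining edges are rigid and positive.
- Of the $j-1$ vertices between consecutive weak edges, $k$ carry a field. It equals $\theta$ in the first cycle and $-\theta$ in the second. The two cycles are otherwise identical.

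A *block* consists of all these cycles and a rooted tree whose leaves are their bases. In this tree each vertex has at most two children, and all leaves have the same depth $d_0$. The network is a complete binary tree of depth $d$, each of whose $2^d$ leaves is the root of a copy of the block. All tree edges are rigid and positive, and all unspecified fields vanish. Put $L=\ell+2d_0$, which is even.

The shape of a block does not depend on $d$. Asymptotic notation below refers to $d\to\infty$ and is uniform on $K$.

Let $p$ range over the oriented cycles, and let $\bar p$ be the reverse of $p$. Write $\ell_p$ for the length of $p$, and $q_p$ for the message that returns to the base along $p$. Then $q_p(\tau)=\phi_p(x_p(\tau-\ell_p))$, where $x_p$ is the argument in (1) for the first edge of $p$. By (2), uniformly in $x$,
$$\phi_p(x)=o(1),\qquad\phi_p'(x)=2^{-d}(g_p+o(1))\operatorname{sech}^2x,\qquad g_p=\tfrac14c\beta^j\sigma^k.\tag{6}$$
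Each monomial gives four oriented cycles. So within one block, the $g_p$ belonging to $P_e$ sum to $P_e$.

For a block $A$, let $X_A$ be the message entering its root from above. Rigid edges only add and delay messages. After a transient of fixed length, therefore,
$$X_A(\tau)=\sum_{A'\ne A}\ \sum_{p\in A'}q_p\big(\tau-d_0-\operatorname{dist}(A,A')\big),\qquad x_p(\tau)=X_A(\tau-d_0)+I_p(\tau)\quad(p\in A).\tag{7}$$
Here the distance is measured between the roots of the blocks. The term $I_p$ is a sum of delayed copies of the $q_{p'}$ with $p'\in A\setminus\{\bar p\}$. In particular $I_p=o(1)$.

### 5.3. Global convergence

Let $(\beta,\theta)\in K_{\rm PA}$, and linearize along an arbitrary trajectory. Define
$$E(\tau)=\max\Big\{2^d\max_A\Big|\sum_{p\in A}\delta q_p(\tau)\Big|,\ \ 2^{d/2}\max_p|\delta q_p(\tau)|\Big\}.$$
Let $E^*$ be the maximum of $E$ over a window preceding $\tau$ that covers all the delays involved. By (7), the quantities that determine $\delta q_p(\tau)$ satisfy $|\delta X_A|\le E^*$ and $|\delta I_p|=O(2^{-d/2})E^*$. With $\tau_p=\tau-\ell_p-d_0$, equation (6) gives
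$$\delta q_p(\tau)=2^{-d}\big[g_p\operatorname{sech}^2X_A(\tau_p)\;\delta X_A(\tau_p)+o(1)E^*\big].$$
The time $\tau_p$ is the same for all cycles belonging to one polynomial. Summing over a block, we obtain
$$E(\tau)\le\big(|P_0|+|P_1|+o(1)\big)E^*\le\tfrac12E^*.$$

After the transient, every message is a Lipschitz function of recent values of the $q_p$. Since $F'$ is bounded, the derivative of the iterate $F^\tau$ tends to zero as $\tau\to\infty$, uniformly on the message space. Some iterate is thus a contraction, and the phase is PA.

### 5.4. The other phases

*Fixed points.* At a fixed point, let $h$ be the sum of all $q_p$. The equations reduce to $q_p=\phi_p(h-q_{\bar p})$. For given $h$, these determine each pair $(q_p,q_{\bar p})$ uniquely and smoothly, by contraction.

Let $\Phi(h)=\sum_pq_p(h)$, so that fixed points correspond to solutions of $h=\Phi(h)$. The function $\Phi$ is odd, because the cycles come in pairs with opposite fields. By (6),
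$$\Phi'(h)=(P_0+P_1+o(1))\operatorname{sech}^2h.$$

On $K_{\rm AF}\cup K_{\rm SG}$ we have $\Phi'<1$, so $h=0$ is the only solution. Also $1$ is not an eigenvalue, since the linearized equations at $z=1$ reduce to $\delta h=\Phi'(0)\delta h$.

On $K_{\rm FE}$ we have $\Phi(1)\ge1.8\tanh1-o(1)>1$. As $\Phi$ is bounded and odd, there are two solutions with $|h|>1$.

*Eigenvalues.* At a fixed point all blocks are in the same state, and $x_p=h+o(1)$. For $|z|\le1$, the terms $\delta I_p$ enter the linearized equations with coefficients $O(2^{-d})$. They can be eliminated by a Neumann series. It follows that $1/z$ is an eigenvalue exactly when
$$\delta X_A=2^{-d}T(z)\sum_{A'\ne A}z^{\operatorname{dist}(A,A')}\delta X_{A'}$$
has a nonzero solution, where
$$T(z)=z^L(P_0+P_1z)\operatorname{sech}^2h+o(1).$$
The function $T$ is holomorphic and real for real $z$, and the error is uniform in $z$.

A nonzero solution requires $|T(z)|\ge1$. Conversely, a constant vector is a solution if
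$$\Lambda(z):=T(z)\sum_{k=1}^d2^{k-1-d}z^{2k}=1.$$

- On $K_{\rm FE}$, both fixed points have $|T|\le2.2\operatorname{sech}^21+o(1)<1$ on the closed unit disc. The phase is FE.
- On $K_{\rm AF}$, the condition $\Re(1/z)\ge1$ is equivalent to $|z|^2+|1-z|^2\le1$. It implies $|T(z)|\le|z||1-z|+0.2+o(1)\le0.7+o(1)$, so all eigenvalues have $\Re\lambda<1$. Since $\Lambda(0)=0$ and $\Lambda(-1)\ge1.8-o(1)$, some eigenvalue lies below $-1$. The phase is AF.
- On $K_{\rm SG}$, take $n=2d$. Since $L$ is fixed, $\Lambda(e^{-\zeta/n})=(P_0+P_1)e^{-\zeta}+o(1)$ for bounded $\zeta$ with $\Re\zeta>0$. Lemma 3 applies with $\gamma=-(P_0+P_1)\in[1.8,2.2]$. The phase is SG.

We now fix one $d$ that is large enough for all of $K$.

### 5.5. Uniform field and finite couplings

The connected components of the rigid forest are one large tree $C$ and the single vertices between weak edges. Put the field $\theta$ on every vertex.

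Consider a pendant rigid path with $n$ vertices, whose joining edge is negative and whose other edges are positive. It sends the message $-n\beta\theta$. At each single vertex, attach such a path with $n=0$, $1$ or $2$, to obtain the required field $\theta$, $0$ or $-\theta$. At the root of the binary tree, attach one with $n=|C|$. All degrees remain at most $3$.

The effective fields on $C$ now sum to zero. From each message $\nu_{ij}$ on an edge of $C$, subtract the sum of the effective values $\beta\theta_k$ on the side of $C$ that contains $i$. This translation conjugates (1) to the map with zero fields on $C$, so the phases are unchanged.

Finally, replace the rigid edges by couplings $\pm J$. As $J\to\infty$, we have $\tanh\beta J\to1$ uniformly on $K$. By Lemma 2 and compactness, one finite $J$ preserves the phases on all of $K$. This proves (a).

For (b), note that pendant paths do not affect $\rho(B)$, and that finite couplings only decrease it. So we may consider the network of section 5.2. Suppose that $\rho=\rho(B)\ge1$, and take a nonnegative Perron vector. Its entries $\xi_p$ at the positions of the $q_p$ determine all other entries, so they are not all zero. They satisfy
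$$\xi_p\le\rho^{-\ell}\,2^{-d}\,\tfrac14|c|\beta^j\sum_{p'}\xi_{p'}.$$
Summing over $p$ gives $\rho^\ell\le\|P_0\|_\beta+\|P_1\|_\beta$. This is impossible for $\beta\le\beta_c$, and it implies $\rho<1+\eta$ on $K$. This proves Theorem 3. □

## 6. Conclusions

Convergence in zero field cannot replace the condition $\rho(B)<1$. For couplings $\pm1$ and degrees at most $\Delta$, assuming global convergence in zero field improves neither the worst-case threshold $(\Delta-1)\tanh\beta=1$ for convergence, nor the threshold $(\Delta-1)\tanh^2\beta=1$ for stabilizing a unique fixed point by damping. This remains so if only weak uniform fields are allowed. With unrestricted coupling strengths, the four phases can be arranged freely on compact sets, even while $\rho(B)<1+\eta$.

Our results concern parallel updates with constant damping, on networks designed for the purpose. They do not decide whether zero field is the worst case for typical samples of the random ensembles in [2], with fields chosen independently of the couplings.

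## Appendix A: Proof of Lemma 4

We use the following results of Watanabe and Fukumizu [11, Theorems 2 and 5, Lemma 3, and the proof of Theorem 3]. At a fixed point, let $c_{ij}$ be the correlation coefficient of the pairwise belief on the edge $(ij)$. Then $|c_{ij}|\le|t_{ij}|$, and for $|z|\le1$,
$$\det(I-zF')=\det U(z)\prod_{(ij)}(1-z^2c_{ij}^2),$$
where the nonzero entries of $U(z)$ are
$$U(z)_{ii}=1+\sum_{k\in N_i}\frac{z^2c_{ik}^2}{1-z^2c_{ik}^2},\qquad U(z)_{ij}=-\frac{zc_{ij}}{1-z^2c_{ij}^2}\quad(j\in N_i).$$
Moreover, $U(1)$ is congruent to a Schur complement of the Hessian of the Bethe free energy, and is positive semidefinite at a local minimum.

Suppose that $U(z)v=0$ with $v\ne0$ and $|z|<1$. Put $S=\sum_i|N_i||v_i|^2$, which is positive because $v$ vanishes at isolated vertices. Define a probability measure $\mu$ on $[-t,t]$ by placing, for each edge, the masses $|v_i\pm v_j|^2/(2S)$ at the points $\pm c_{ij}$. Expanding the quadratic form gives
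$$v^*U(\zeta)v=S\big(\Psi(\zeta)-\alpha\big),\qquad\Psi(\zeta)=\int\frac{d\mu(c)}{1+\zeta c},\qquad\alpha=1-\frac{\sum_i|v_i|^2}{S}\le1-\frac1\Delta.$$
In particular $\Psi(z)=\alpha$.

Assume that $z$ is non-real or positive. We claim that there is $\zeta$ with $|\zeta|<1$ such that $\Psi(\zeta)$ is real and
$$\Psi(\zeta)\le\alpha,\qquad\int\frac{c\,d\mu(c)}{|1+\zeta c|^2}=0.\tag{A.1}$$
If $z$ is non-real, take $\zeta=z$ and use $\Im\Psi(z)=0$. If $0<z<1$, note that $\Psi(0)=1>\alpha$ and $\Psi(1)\ge\alpha$. So $\Psi$ attains its minimum over $[0,1]$ at an interior point $\zeta$, and $\Psi'(\zeta)=0$ gives (A.1).

By (A.1), $\Psi(\zeta)=\int|1+\zeta c|^{-2}d\mu$. Therefore
$$1=\int\frac{1+2c\,\Re\zeta+|\zeta|^2c^2}{|1+\zeta c|^2}\,d\mu\le\Psi(\zeta)\big(1+|\zeta|^2t^2\big)<\Big(1-\frac1\Delta\Big)\Big(1+\frac1{\Delta-1}\Big)=1,$$
a contradiction. □

## Appendix B: Proof of Lemma 5

All walks in this appendix are non-backtracking, and a walk of length $n$ has weight $t^n$. Let $r(G)$ be the exponential growth rate of the number of walks in $G$, so that $\rho(B)=t\,r(G)$. Call $G$ *subcritical* if $t\,r(G)<1$. Equivalently, the total weight of all its walks is finite.

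*Step 1: nearly critical graphs.* This step uses the subdivision idea of Timár's proof [12] of the density theorem of Louvaris, Wise and Yehuda [13].

To *stretch* an edge is to replace it by a path of length $3$. This preserves bipartiteness. In a graph of girth at least $g$, a walk of length $n$ uses a given edge at most $n/g+1$ times. Stretching one edge therefore gives a graph $G'$ with
$$r(G')\ge r(G)^{g/(g+2)}.\tag{B.1}$$

Take a connected $\Delta$-regular bipartite graph of large girth, and stretch one edge. This gives a graph $G_0$ that has $t\,r(G_0)>1$ and a vertex of degree $2$. Its non-backtracking matrix is irreducible, since $G_0$ is connected, has minimum degree $2$ and is not a cycle. So for some $R_0$, every directed edge starts a walk of length at most $R_0$ that ends at a vertex of degree $2$. Fix an integer $j$ with $t(\Delta-1)^{3^{-j}}<1$.

For any $g$, the graph $G_0$ has a finite connected cover of girth at least $g$, because free groups are residually finite. The cover has the same growth rate. Stretch its edges one at a time in $j$ rounds, where each round treats every edge present at its start. The final graph is subcritical.

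Let $H_g$ be the first subcritical graph in this sequence. By (B.1), $t\,r(H_g)\to1$ as $g\to\infty$. In $H_g$, every directed edge starts a walk of length at most $R=3^jR_0$ that ends at a vertex of degree $2$. The bound $R$ does not depend on $g$.

*Step 2: a large response at one port.* Suppose, for a contradiction, that $\Gamma\le\Gamma_*$ for all bipartite hosts with a single port.

A *lollipop* at $u$ is an edge from $u$ to a new cycle of even length $\ell$. The walks that enter it from $u$ and stop on their first return to $u$ have total weight $k=2t^{\ell+2}/(1-t^\ell)$. Fix $\ell\ge4$ such that $k\Gamma_*<1$.

Attaching a lollipop at a degree-$2$ vertex $u$ of a connected subcritical bipartite graph with degrees at most $\Delta$ leaves it subcritical. Indeed, apart from an initial and a final piece, a walk alternates between excursions into the lollipop and positive-length walks from $u$ to $u$ in the old graph. The total weight is thus at most a constant times $\sum_n(k\Gamma_*)^n<\infty$.

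The new graph is again connected and bipartite, with degrees at most $\Delta$. We may therefore attach lollipops successively at all degree-$2$ vertices of $H_g$. The resulting graph $H_g'$ is subcritical.

Now take a walk of length $n$ in $H_g$, and fix a *detour* at each of its $n-1$ interior visits. At a vertex of degree $2$, the detour goes once around the lollipop. At any other vertex, it leaves by a third edge, reaches a degree-$2$ vertex within $R$ steps, goes once around that vertex's lollipop, and retraces its steps. Each detour has weight at least $a=t^{2R+\ell+2}$.

Inserting any subset of these detours gives a walk in $H_g'$, and the construction is injective. Deleting the lollipop excursions and cancelling backtracks recovers the original walk. The subset can then be read off from the start, because a detour never begins with the next edge of that walk.

Consequently, if $H_g$ has $W_n$ walks of length $n$, the total weight of the walks in $H_g'$ is at least $\sum_nW_nt^n(1+a)^{n-1}$. This diverges once $t\,r(H_g)(1+a)>1$. That inequality holds for large $g$, since $a$ does not depend on $g$. So $H_g'$ is not subcritical, a contradiction. □
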